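\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathbf P}
\newcommand{\mE}{\mathbb E}
\newcommand{\md}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\title{Adapted Dividend and Reinsurance Strategies\\ Under a Terminal Distribution Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider an insurer with a Brownian surplus that must have a prescribed distribution at a fixed time. All adapted strategies are allowed, ruin is monitored continuously, and the business continues after ruin.

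First, the insurer pays dividends at a bounded rate. The target is any distribution that can be reached with a rate bounded away from both of its limits. We prove that the strategy maximising the discounted dividends, with or without a penalty for ruin, is unique and is a bang-bang feedback. If only the ruin probability is minimised and the target is normal, no deterministic strategy is optimal. Instead, the optimal strategy is unique, is bang-bang, and has infinitely many dividend bands at every time in an explicit final interval. When the maximal rate exceeds the drift, this description may fail for at most one initial capital per target. The best deterministic strategy has less than three times the minimal ruin probability, and the constant three is sharp.

Second, the insurer buys non-cheap proportional reinsurance. For each attainable normal target that does not force a constant retention, and for all sufficiently large initial capitals, we find the minimal ruin probability in closed form.

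\medskip\noindent
\textbf{Keywords}: dividends, reinsurance, ruin probability, distributional constraints, band strategies, unique continuation.

\noindent\textbf{2020 MSC}: 91G05, 93E20, 49K45.
\end{abstract}

\section{Introduction}

An insurer who fixes the distribution of the surplus at the next reporting date fixes its Value at Risk and its Expected Shortfall at all confidence levels. Colaneri, Eisenberg and Salterini \cite{CES} therefore proposed to optimise only over strategies that produce a given terminal distribution. For a Brownian surplus and a normal target, they study dividend maximisation, ruin minimisation by dividends, and ruin minimisation by reinsurance. They name non-normal targets and continuous ruin checks as directions for further work.

The strategies found in \cite{CES} are deterministic. For example, to minimise the ruin probability the insurer waits as long as possible and then pays at the maximal rate. The reduction to such strategies rests on \cite[Proposition 2.2]{CES}, according to which a normal target forces the total dividend to be deterministic. Example \ref{ex} below shows that it does not. The dividend maximiser of \cite{CES} remains correct. However, the question of how to meet a target distribution with the least risk of ruin is open again, even for a normal target.

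Existing theory does not settle this question. Without a distributional constraint, the classical bounded-rate dividend problem is solved by a single threshold \cite{AT}, and ruin constraints were introduced by Hipp \cite{Hipp}. For a prescribed terminal law, stochastic optimal transport expresses the value through a dual problem over terminal rewards \cite{MT,TT,GL}, but the dual optimum need not be attained. Multipliers are available for finitely many expectation constraints and for qualified inequality constraints on the law \cite{PTZ,Daudin}. In our problem the attainable laws have empty interior, and the criterion is linear in the control, so strict convexity cannot give uniqueness. Acciaio et al.\ \cite{AGMP} solve a reinsurance problem with a prescribed law and a quadratic criterion, which does not involve ruin.

In the first part of this paper we treat both dividend problems over all adapted strategies. The target may be any \emph{interior} distribution, that is, one reached by some dividend rate that stays away from $0$ and from the maximal rate. If the discounted dividends have a positive weight in the objective, the optimal strategy is unique and pays either nothing or the maximum (Theorem \ref{th:div}). The decision depends only on the time, the surplus, and whether ruin has occurred. Theorem \ref{th:ruin} gives the same conclusion for the ruin probability alone, outside two degenerate cases which it identifies.

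For an interior normal target, the ruin-minimising strategy is never deterministic. It has infinitely many dividend bands at every time in an explicit final interval, so no threshold or finite band strategy is optimal either (Theorem \ref{th:normal}). When the maximal rate exceeds the drift, the statement about bands excludes at most one initial capital for each target. We also show that a deterministic schedule loses less than a factor three in the ruin probability, and that this bound is sharp (Theorem \ref{th:three}).

The main idea is to construct the Lagrange multiplier only before the terminal time. Comparing the optimum with one interior strategy bounds the gradients of all nearly optimal dual value functions, although we have no bound on their terminal data. The limits solve parabolic equations on the open time interval, and unique continuation rules out indifference between paying and not paying. Multipliers that are singular at the final time, and the use of unique continuation to obtain bang-bang controls, are familiar from the control of linear parabolic equations; see Fattorini \cite{Fattorini}.

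In the second part we consider non-cheap proportional reinsurance with continuous ruin checks. We determine the attainable normal targets. Unless the target forces a constant retention, a sufficiently large initial capital allows the insurer to be ruined only on those paths that end insolvent (Theorem \ref{th:re}). One change of contract, at a random time, is enough.

Section \ref{sec:div} introduces the dividend model and constructs the multiplier. Section \ref{sec:ruin} treats the ruin probability, Section \ref{sec:re} treats reinsurance, and Section \ref{sec:end} concludes.

\section{Maximising Dividends for a General Target Distribution}\label{sec:div}

We choose the monetary unit so that the volatility equals one, and fix $x,\mu,\xi,r,T>0$. A \emph{strategy} is a progressively measurable process $c$ with values in $[0,\xi]$, on any filtered probability space carrying a Brownian motion $W$. In particular, randomisation is allowed. The surplus and the ruin time are
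\[
X_t=x+\mu t-\int_0^tc_s\md s+W_t,\qquad \tau=\inf\{t:X_t\le0\}.
\]
As in \cite{CES}, the company operates until $T$ even if it is ruined. The drift of $X$ lies in $[\alpha,\mu]$, where $\alpha=\mu-\xi$. We put $K=\max(\mu,|\alpha|)$.

A strategy is \emph{admissible} for a distribution $\nu$ if $X_T\sim\nu$. We call $\nu$ \emph{interior} if some admissible strategy satisfies $\varepsilon\le c\le\xi-\varepsilon$ for a constant $\varepsilon>0$. Interior targets are weakly dense among the attainable ones. For $\lambda\in[0,1]$ we maximise
\[
J_\lambda(c)=\lambda\,\mE\int_0^Te^{-rt}c_t\md t-(1-\lambda)\,\mP[\tau\le T]
\]
over the admissible strategies. The two dividend problems of \cite{CES} correspond to $\lambda=1$ and $\lambda=0$.

\begin{example}\label{ex}
Since $X_T-W_T$ is bounded, the attainable normal laws are $N(x+MT,T)$ with $\alpha\le M\le\mu$. They are interior if $\alpha<M<\mu$. In that case, for small $\varepsilon>0$,
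\[
c_t=\mu-M+\tfrac4T\,W_{T/2}\one_{\{|W_{T/2}|\le\varepsilon\}}\one_{\{t>T/2\}}
\]
is a two-period strategy with a random total dividend. Its random part changes the sign of $W_{T/2}$ in $X_T$ on the event $\{|W_{T/2}|\le\varepsilon\}$, so it is admissible. The argument for \cite[Proposition 2.2]{CES} does not apply because its auxiliary measure depends on the argument of the moment generating function.
\end{example}

\subsection{Preliminaries}

By Girsanov's theorem, the law of $X$ is equivalent to that of $x+W$, and the density has finite moments of all positive and negative orders. An equation $\mathrm dY=u(t,Y)\md t+\mathrm dW$ with bounded measurable $u$ has a pathwise unique strong solution \cite{Zvonkin}. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\varphi_t$ for the density of $N(0,t)$. For $y>0$,
\begin{equation}\label{psi}
\psi_a(s,y)=\bar\Phi\Big(\frac{y+as}{\sqrt s}\Big)+e^{-2ay}\,\bar\Phi\Big(\frac{y-as}{\sqrt s}\Big)
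\end{equation}
is the probability that $y+at+W_t$ reaches zero by time $s$.

We need four facts about a function $v(t,y)$ that belongs locally to the parabolic Sobolev space $W^{1,2}_q$ for all $q<\infty$ and satisfies
\begin{equation}\label{ineq}
|v_t+\tfrac12v_{yy}|\le K|v_y|+A\quad\text{a.e.}
\end{equation}
We call $v$ \emph{moderate} if on each compact time interval $|v|\le Ce^{Cy^2}$ for some $C$.

\begin{itemize}
\item[(P1)] Let $Q_\rho=[t,t+\rho^2]\times[y-\rho,y+\rho]$ with $\rho\le1$ and $Q_{2\rho}$ inside the domain. Then
\[
\sup_{Q_\rho}|v|\le C\Big(\rho^{-3}\iint_{Q_{2\rho}}|v|^{1/2}\Big)^2+CA\rho^2 .
\]
The $W^{1,2}_q(Q_\rho)$ norm of $v$, and hence a H\"older norm of $v$ and $v_y$, is at most $C_{\rho,q}(\sup_{Q_{2\rho}}|v|+A)$. See \cite[Chapter VII]{Lieberman}.
\item[(P2)] If $A=0$ on an open rectangle and $v(t_0,\cdot)$ vanishes to infinite order at one point, then $v(t_0,\cdot)\equiv0$. See \cite{EF,AV}.
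\item[(P3)] If $A=0$, $v$ is moderate on $[t_0,t_1]\times[R,\infty)$ and $v(t_0,\cdot)=0$ on $[R,\infty)$, then $v=0$ on this whole set. No boundary condition is required. See \cite[Theorem 5.1]{ESS}.
\item[(P4)] If $A=0$ and $v$ is moderate on $[t_0,t_1]\times[R,\infty)$, then $v$ lies between the infimum and the supremum of its values on $\{t=t_1\}\cup\{y=R\}$. On $[t_0,t_1]\times\R$ the same holds with $\{t=t_1\}$ alone.
\end{itemize}
The last fact is the usual maximum principle. Indeed, $v_t+\frac12v_{yy}+uv_y=0$ for some $|u|\le K$. Along the diffusion with drift $u$, the function $v$ is a local martingale, and it is a true martingale on short time intervals.

\subsection{The switching functions}

Put $g(t)=\lambda e^{-rt}$. The Hamilton--Jacobi--Bellman equation of the problem is
\begin{equation}\label{hjb}
v_t+\tfrac12v_{yy}+H(t,v_y)=0,\qquad H(t,p)=\mu p+\xi\,(g(t)-p)^+ .
\end{equation}
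Let $V$ and $U$ be solutions on $(0,T)\times(0,\infty)$ and on $(0,T)\times\R$. They will be used before and after ruin, respectively. Define
\[
z_0=V_y-g,\qquad z_1=U_y-g,\qquad
Z_t=z_0(t,X_t)\one_{\{t<\tau\}}+z_1(t,X_t)\one_{\{t\ge\tau\}}.
\]
Since $H$ is Lipschitz in $p$, differentiating \eqref{hjb} shows that $z_0$ and $z_1$ are locally in $W^{1,2}_q$ for all $q<\infty$ and solve
\begin{equation}\label{zeq}
z_t+\tfrac12z_{yy}+(\mu-\xi\one_{\{z<0\}})\,z_y=rg\quad\text{a.e.}
\end{equation}

\begin{proposition}\label{prop:mult}
Let $\nu$ be interior and $\lambda\in[0,1]$. An optimal strategy exists. Moreover, there are classical solutions $V,U$ of \eqref{hjb} as above with the following properties.
\begin{itemize}
\item[(a)] The function $w=U-V$ satisfies $w_y\le0$ and
\[
(1-\lambda)\psi_\mu(T-t,y)\le w(t,y)\le(1-\lambda)\psi_\alpha(T-t,y).
\]
In particular, $z_1\le z_0$.
\item[(b)] $U$ and $z_1$ are moderate on $\R$, and $z_0$ is moderate on $[1,\infty)$.
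\item[(c)] Every optimal strategy satisfies $c=0$ on $\{Z>0\}$ and $c=\xi$ on $\{Z<0\}$, up to a $\mathrm dt\otimes\mP$-null set.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: duality.} The laws of the pairs $(W,\int_0^\cdot c_s\md s)$ form a convex and weakly compact set. On this set $J_\lambda$ is affine. It is also continuous, because the boundary of the ruin event is null by Girsanov's theorem. The constraint $X_T\sim\nu$ is closed, so the optimal value $J^*$ is attained. The minimax theorem \cite{Sion} gives
\begin{equation}\label{dual}
J^*=\inf_{\phi\in C_c^\infty(\R)}\Big\{\max_c\big(J_\lambda(c)+\mE\,\phi(X_T)\big)-\int\phi\md\nu\Big\},
\end{equation}
where the maximum runs over all strategies.

\emph{Step 2: a fixed terminal reward.} Given $\phi$, let $U$ and $V$ be the bounded classical solutions of \eqref{hjb} with
\[
U(T,\cdot)=\phi,\qquad V(T,\cdot)=\phi,\qquad V(t,0)=U(t,0)-(1-\lambda).
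\]
They exist by the standard theory of semilinear equations \cite{Lieberman}. For $V$, one smooths the data at the corner $(T,0)$ and passes to the limit, and $V$ is continuous up to the boundary away from that corner.

The slopes of $H(t,\cdot)$ lie in $[\alpha,\mu]$. Hence $w=U-V$ solves $w_t+\frac12w_{yy}+uw_y=0$ for a measurable $u$ with values in $[\alpha,\mu]$. Thus $w$ is $1-\lambda$ times the ruin probability of the diffusion with drift $u$. Pathwise comparison gives (a).

Apply It\^o's formula to $V$ before ruin and to $U$ afterwards. For every strategy,
\begin{equation}\label{verif}
V(0,x)=J_\lambda(c)+\mE\,\phi(X_T)+\mE\int_0^T\big(c_tZ_t^++(\xi-c_t)Z_t^-\big)\md t .
\end{equation}
The last term vanishes for the feedback $c=\xi\one_{\{Z<0\}}$. So the maximum in \eqref{dual} equals $V(0,x)$.

\emph{Step 3: a bound that does not depend on the reward.} Take a minimising sequence $\phi_n$ in \eqref{dual}, and mark the corresponding objects by $n$. By \eqref{verif}, every admissible strategy satisfies
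\begin{equation}\label{gap}
\mE\int_0^T\big(c_t(Z^n_t)^++(\xi-c_t)(Z^n_t)^-\big)\md t\longrightarrow J^*-J_\lambda(c).
\end{equation}
For an admissible strategy with $\varepsilon\le c\le\xi-\varepsilon$, it follows that $\mE\int_0^T|Z^n_t|\md t$ is bounded in $n$. We pass to the law of $x+W$ by the Cauchy--Schwarz inequality. Under that law, the surplus at time $t$ has density $\varphi_t(x+|y|)$ on $\{\tau\le t\}$. Therefore
\[
\sup_n\int_0^T\!\!\int_\R|z^n_1(t,y)|^{1/2}\,\varphi_t(x+|y|)\md y\md t<\infty .
\]
By \eqref{zeq} and (P1), the functions $z_1^n$ and $\partial_yz_1^n$ are moderate on $(0,T)\times\R$, uniformly in $n$.

Subtract the same constant from $U^n$ and $V^n$ so that $U^n(T/2,0)=0$. By \eqref{hjb}, the $U^n$ are then uniformly moderate as well. Since $0\le w^n\le1$, (P1) bounds $w^n_y$ on each set $[t_0,t_1]\times[y_0,\infty)$ with $0<t_0<t_1<T$ and $y_0>0$. This gives the required bounds for $z_0^n=z_1^n-w_y^n$.

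\emph{Step 4: the limit.} By (P1), a subsequence of $(U^n,V^n)$ converges locally uniformly together with its first two space derivatives. The limits solve \eqref{hjb} and satisfy (a) and (b). For an optimal strategy, the limit in \eqref{gap} is zero. Fatou's lemma gives (c).
\end{proof}

Note that the proposition does not assign terminal values to $U$ or $V$. We will not need them.

\subsection{The optimal strategy}

Suppose that the zero sets of $z_0$ and $z_1$ are Lebesgue-null. By Proposition \ref{prop:mult}(c), every optimal strategy then satisfies
\begin{equation}\label{feedback}
c_t=\begin{cases}
\xi\,\one_{\{V_y(t,X_t)<\lambda e^{-rt}\}}&\text{if }t<\tau,\\[2pt]
\xi\,\one_{\{U_y(t,X_t)<\lambda e^{-rt}\}}&\text{if }t\ge\tau.
\end{cases}
\end{equation}
The resulting equation for $X$ has a pathwise unique strong solution. An optimal strategy exists, so \eqref{feedback} is admissible and optimal. It is the only optimal strategy up to null sets, and it is adapted to the filtration of $W$.

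\begin{theorem}\label{th:div}
Let $\nu$ be interior and $\lambda\in(0,1]$. Then \eqref{feedback} is the unique admissible strategy maximising $J_\lambda$. Its dividend region before ruin is contained in its dividend region after ruin.
\end{theorem}

\begin{proof}
Let $z$ be $z_0$ or $z_1$. The weak derivatives $z_t,z_y,z_{yy}$ vanish almost everywhere on $\{z=0\}$. The right-hand side of \eqref{zeq} is positive, so this set is null. The inclusion follows from $z_1\le z_0$.
\end{proof}

Let $\psi^*$ denote the minimal ruin probability among the admissible strategies. The theorem also covers a ruin constraint in the sense of Hipp.

\begin{corollary}
Let $\nu$ be interior and $\gamma>\psi^*$. Among the admissible strategies with $\mP[\tau\le T]\le\gamma$, exactly one maximises the expected discounted dividends. It has the form \eqref{feedback}.
\end{corollary}

\begin{proof}
A maximiser exists by compactness. The optimal value is a nondecreasing concave function of $\gamma\ge\psi^*$, so it has a finite supergradient $\ell\ge0$ at each $\gamma>\psi^*$. Every maximiser is then optimal for $J_\lambda$ with $\lambda=1/(1+\ell)$.
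\end{proof}

\section{Minimising the Ruin Probability With Dividends}\label{sec:ruin}

From now on $\lambda=0$. The right-hand side of \eqref{zeq} vanishes, and the zero sets of the switching functions need a different argument.

\subsection{A general target}

There are two explicit lower bounds for $\psi^*$. First, It\^o's formula gives
\begin{equation}\label{low1}
\mP[\tau\le T]=\psi_\mu(T,x)+\mE\int_0^{\tau\wedge T}c_t\,|\partial_y\psi_\mu(T-t,X_t)|\md t .
\end{equation}
Hence $\psi^*\ge\psi_\mu(T,x)$. Equality holds exactly when some admissible strategy pays nothing before ruin.

The second bound uses the payoff
\[
f(y)=(1+e^{-2\alpha y})\one_{\{y<0\}},
\]
known from the static hedging of barrier options \cite{CC}. Extend $\psi_\alpha$ to all real $y$ by formula \eqref{psi}. Then $\psi_\alpha(s,y)=\mE f(y+\alpha s+W_s)$ and $\psi_\alpha(s,0)=1$. If $\xi\le\mu$, then $\partial_y\psi_\alpha<0$ everywhere. In that case It\^o's formula after ruin shows that every admissible strategy satisfies
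\begin{equation}\label{low2}
\mP[\tau\le T]=\int f\md\nu+\mE\int_{\tau\wedge T}^T(\xi-c_t)\,|\partial_y\psi_\alpha(T-t,X_t)|\md t .
\end{equation}
Hence $\psi^*\ge\int f\md\nu$ for $\xi\le\mu$. Equality holds exactly when some admissible strategy pays the maximal rate after ruin.

\begin{theorem}\label{th:ruin}
Let $\nu$ be interior and $\psi^*>\psi_\mu(T,x)$. Then the zero set of $z_1$ is null, and $z_1(t,\cdot)\not\equiv0$ for every $t\in(0,T)$. Moreover, the zero set of $z_0$ is null, and \eqref{feedback} is the unique ruin-minimising strategy, in each of the following cases:
\begin{itemize}
\item[(i)] $\xi\le\mu$ and $\psi^*>\int f\md\nu$;
\item[(ii)] $\xi$ is arbitrary, and $x$ lies outside an exceptional set which depends only on $\nu,\mu,\xi,T$ and has at most one element.
\end{itemize}
\end{theorem}

Thus, for $\xi\le\mu$ and any interior target, either $\psi^*$ equals one of the two explicit bounds or the optimal strategy is a unique bang-bang feedback.

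\begin{proof}
Let $z$ be $z_0$ or $z_1$, and suppose that $\{z=0\}$ has positive measure. Following the elliptic argument of \cite{FG}, choose a density point $(t_0,y_0)$ of this set with respect to parabolic cylinders. At that point, (P1) gives
\[
\sup_{Q_\rho}|z|\le C\big(\rho^{-3}|Q_{2\rho}\cap\{z\ne0\}|\big)^2\sup_{Q_{2\rho}}|z|=o(1)\sup_{Q_{2\rho}}|z|
\]
as $\rho\to0$. So $z$ vanishes to infinite order there, and $z(t_0,\cdot)\equiv0$ by (P2). By (P3) and (P2), $z=0$ at all times in $[t_0,T)$.

\emph{After ruin.} Suppose that $z_1(t_0,\cdot)\equiv0$ for some $t_0$. By (P3) and (P4), $z_1\equiv0$, and so $U$ is constant. Then $V_y=-w_y\ge0$, and $w$ solves the linear equation with drift $\mu$. Its boundary values are fixed by Proposition \ref{prop:mult}(a). Hence $w=\psi_\mu(T-t,y)$ and $z_0>0$. An optimal strategy therefore pays nothing before ruin, which contradicts $\psi^*>\psi_\mu(T,x)$. This proves both assertions about $z_1$.

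\emph{Before ruin.} Call $x$ exceptional if, for some pair $(U,V)$ as in Proposition \ref{prop:mult}, the zero set of $z_0$ has positive measure. Then $V$ is constant on $(t_0,T)\times(0,\infty)$ for some $t_0<T$, and we normalise this constant to zero. On that set $U=w$ and $w_y\le0$, so $w$ solves the linear equation with drift $\alpha$. Consequently,
\begin{equation}\label{degenerate}
U(t,y)=\psi_\alpha(T-t,y)\quad\text{for $y>0$ and $t$ close to $T$}.
\end{equation}
At most one moderate solution of \eqref{hjb} on $(0,T)\times\R$ has this property. Indeed, the difference of two such solutions satisfies \eqref{ineq} with $A=0$. It vanishes for all $y$ when $t$ is close to $T$ by (P2), and at all earlier times by (P4).

If $\xi\le\mu$, the extended function $\psi_\alpha(T-t,y)$ is such a solution. Then $z_1<0$ everywhere, and an optimal strategy pays the maximal rate after ruin. By \eqref{low2}, $\psi^*=\int f\md\nu$. This proves (i).

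For (ii), let $x$ and $\tilde x$ both be exceptional for the same $\nu$, and let $X,\tilde X$ be optimal surplus processes. The function $U$ is the same for both. It is not constant by \eqref{degenerate}, so the zero set of $z_1$ is null. Thus both processes have the drift $u=\mu-\xi\one_{\{z_1<0\}}$ after ruin, and in particular at negative levels. Their distribution functions solve
\[
F_t=\tfrac12F_{yy}-uF_y\quad\text{on }(0,T]\times(-\infty,0).
\]
By Girsanov's theorem the densities $F_y$ are locally in $L^q$ for all $q<\infty$. Hence the distribution functions are locally in $W^{1,2}_q$, up to $t=T$. Their difference is bounded and vanishes at $T$. By (P3), with time and space reversed, $\mP[X_t\le-1]=\mP[\tilde X_t\le-1]$ for all $t\in(0,T]$. Since the drift is bounded,
\[
-2t\log\mP[X_t\le-1]\to(x+1)^2\quad\text{as }t\to0 .
\]
Therefore $x=\tilde x$.
\end{proof}

\subsection{A normal target}

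For the rest of this section, $\nu=N(x+MT,T)$ with $\alpha<M<\mu$. Put
\[
t^*=\frac{M-\alpha}{\xi}\,T\in(0,T).
\]
The mean of $\nu$ is $x+\mu T-\xi(T-t^*)$. The strategy $c_t=\xi\one_{\{t>t^*\}}$ proposed in \cite{CES} gives the pathwise largest surplus among the deterministic admissible strategies.

We first show that a normal target limits how long a strategy can use one extreme rate at remote surplus levels.

\begin{lemma}\label{lem:tail}
Let $c$ be admissible, $0<t_0<t_1\le T$ and $R>0$.
\begin{itemize}
\item[(i)] If $c_t=0$ whenever $t\in(t_0,t_1)$, $t<\tau$ and $X_t\ge R$, then $t_1-t_0\le t^*$.
\item[(ii)] If $c_t=\xi$ whenever $t\in(t_0,t_1)$ and $X_t\le-R$, then $t_1-t_0\le T-t^*$.
\item[(iii)] If $c_t=\xi$ whenever $t\in(t_0,t_1)$ and $X_t\ge R$, then $t_1-t_0\le T-t^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $W_t$ as $tW_T/T$ plus an independent Brownian bridge. Given $W_T\ge h$, the probability that $x+\alpha t+W_t$ is positive on $[0,T]$ and exceeds $R$ on $[t_0,T]$ tends to one as $h\to\infty$. In case (i), for large $h$,
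\[
\mP\big[X_T\ge x+\mu T-\xi(T-t_1+t_0)+h\big]\ge\tfrac12\bar\Phi(h/\sqrt T).
\]
The left-hand side equals $\bar\Phi\big((h+\xi(t_1-t_0-t^*))/\sqrt T\big)$, so $t_1-t_0\le t^*$. Conditioning on $W_T\le-h$ proves (ii) in the same way.

In case (iii), we distinguish whether or not $X$ falls below $R$ after time $t_0$. For large $y$ this gives
\[
\mP[X_T\ge y]\le\mP\big[x+\mu T-\xi(t_1-t_0)+W_T\ge y\big]+\exp\Big(-\frac{(y-R-KT)^2}{2(T-t_0)}\Big).
\]
If $t_1-t_0>T-t^*$, both terms are $o(\nu[y,\infty))$, which is impossible.
\end{proof}

On the other hand, a constant sign of the switching function at large surplus levels persists backwards in time.

\begin{lemma}\label{lem:sign}
Assume that the zero set of $z_0$ is null. Let $0<t_0<t_1<T$ and $R\ge1$. If $z_0(t_1,\cdot)\ge0$ on $[R,\infty)$, then $z_0>0$ on $[t_0,t_1)\times[R',\infty)$ for some $R'$. The same holds with both signs reversed.
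\end{lemma}

\begin{proof}
We only use that $z_0$ is moderate and solves a linear equation with a drift $|u|\le K$. So one sign suffices. By (P3), $z_0(t_1,\cdot)$ does not vanish identically on any half-line. Choose $y_1\ge R+2KT+2$, $\ell\in(0,1]$ and $\varepsilon>0$ such that $z_0(t_1,\cdot)\ge\varepsilon$ on $I=[y_1-\ell,y_1+\ell]$.

Let $Y$ be the diffusion with drift $u$, started at time $t\in[t_0,t_1)$ from $y=y_1+D$ with $D>0$. Put $s=t_1-t$, and let $\pi$ be the probability that $Y$ reaches $R$ by time $t_1$. By (P4), $z_0\ge-C$ on $[t_0,t_1]\times[R,\infty)$. Hence $z_0(\cdot,Y)$, stopped at $R$, is a supermartingale, and
\begin{equation}\label{fk}
z_0(t,y)\ge\varepsilon\,\mP[Y_{t_1}\in I]-(C+\varepsilon)\pi,
\qquad
\pi\le\exp\Big(-\frac{(D+KT+2)^2}{2s}\Big).
\end{equation}
Let $\mathbf Q$ be the Girsanov measure under which $B_\cdot=Y_\cdot-y+D(\cdot-t)/s$ is a Brownian motion on $[t,t_1]$. Then
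\[
\frac{\mathrm d\mP}{\mathrm d\mathbf Q}=\exp\Big(\int_t^{t_1}u\md B+\frac DsB_{t_1}-\frac12\int_t^{t_1}\Big(u+\frac Ds\Big)^2\Big).
\]
For a large constant $L$, the event $\{|B_{t_1}|\le\ell,\ \int_t^{t_1}u\md B\ge-L\}$ has $\mathbf Q$-probability bounded below, uniformly in $t$ and $y$. On this event $Y_{t_1}\in I$. It follows that
\[
\mP[Y_{t_1}\in I]\ge C^{-1}\exp\Big(-\frac{(D+KT+1)^2}{2s}\Big).
\]
So $\pi\le Ce^{-D/T}\mP[Y_{t_1}\in I]$, and the lower bound for $z_0$ in \eqref{fk} is positive for large $D$, uniformly in $t$.
\end{proof}

\begin{theorem}\label{th:normal}
Let $\nu=N(x+MT,T)$ with $\mu-\xi<M<\mu$. No deterministic strategy minimises the ruin probability.

Assume in addition that $\xi\le\mu$, or that $x$ is not the exceptional value of Theorem \ref{th:ruin}(ii). Then the ruin-minimising strategy is unique and is given by \eqref{feedback}. For every $t$ with
\[
\max(t^*,T-t^*)<t<T,
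\]
the function $V_y(t,\cdot)$ takes both signs on every half-line $[R,\infty)$. At each of these times, a company that has not been ruined thus has infinitely many bands in which it pays at rate $\xi$, separated by bands in which it pays nothing.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail}(i), no admissible strategy pays nothing before ruin. By Lemma \ref{lem:tail}(ii), none pays the maximal rate throughout after ruin. The minimum is attained, so \eqref{low1} gives $\psi^*>\psi_\mu(T,x)$. If $\xi\le\mu$, then \eqref{low2} gives $\psi^*>\int f\md\nu$. Theorem \ref{th:ruin} therefore applies and gives the uniqueness statement.

Suppose that a deterministic strategy $c(t)$ is optimal. Its occupation measure after ruin is equivalent to Lebesgue measure. Hence $c(t)=\xi\one_{\{z_1(t,y)<0\}}$ for almost all $(t,y)$. The open sets
\[
\{t:z_1(t,y)>0\text{ for some }y\}\quad\text{and}\quad\{t:z_1(t,y)<0\text{ for some }y\}
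\]
are then disjoint. They cover $(0,T)$ by Theorem \ref{th:ruin}, so one of them is empty. Thus $c\equiv0$ or $c\equiv\xi$, and neither is admissible.

Finally, under the additional assumption, let $\max(t^*,T-t^*)<t_1<T$. Choose $t_0>0$ with $t_1-t_0>\max(t^*,T-t^*)$. If $z_0(t_1,\cdot)\ge0$ on a half-line, Lemma \ref{lem:sign} contradicts Lemma \ref{lem:tail}(i). If $z_0(t_1,\cdot)\le0$ on a half-line, Lemma \ref{lem:sign} gives $z_1\le z_0<0$ on $[t_0,t_1)\times[R',\infty)$. The maximal rate is then paid on this set both before and after ruin, which contradicts Lemma \ref{lem:tail}(iii).
\end{proof}

\subsection{The cost of a deterministic strategy}

Let $\psi^{\rm det}$ be the ruin probability of the strategy $\xi\one_{\{t>t^*\}}$.

\begin{theorem}\label{th:three}
For every interior normal target,
\[
\psi^*<\psi^{\rm det}<3\psi^* .
\]
If $\xi\le\mu$, then $\psi^{\rm det}<2\psi^*$. The supremum of $\psi^{\rm det}/\psi^*$ over all $x,\mu,\xi,T$ and all interior normal targets equals $3$.
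\end{theorem}

\begin{proof}
\emph{Step 1: the inequalities.} The first inequality follows from Theorem \ref{th:normal}. With $x'=x+\xi t^*$, the deterministic strategy gives
\begin{equation}\label{min}
X_t=\min(x+\mu t,\ x'+\alpha t)+W_t .
\end{equation}
Since $x'+\alpha T+W_T\sim\nu$,
\[
\psi^{\rm det}\le\psi_\mu(T,x)+\psi_\alpha(T,x')<\psi^*+\int f\md\nu .
\]
If $\xi\le\mu$, the integral is at most $\psi^*$ by \eqref{low2}. Otherwise $f\le2$, and the integral is at most $2\nu(-\infty,0)\le2\psi^*$.

\emph{Step 2: the parameters for sharpness.} Fix $a,m>0$ and $q\in(0,1)$ with
\begin{equation}\label{q}
q\,\big(\Phi(m)-\bar\Phi(a)\big)>\bar\Phi(m).
\end{equation}
Take $T=1$, $\nu=N(m,1)$, $\xi=\mu+2a$ and $x=\log(1/q)/(2\mu)$, and let $\mu\to\infty$. Then $\alpha=-2a$ and $x'=m+2a$ stay fixed.

The probability that $x+\mu t+W_t$ reaches zero before time $1/\mu$ tends to $q$. This event is asymptotically independent of the event that $x'+\alpha t+W_t$ reaches zero by time $1$. By \eqref{min},
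\begin{equation}\label{detlim}
\liminf_{\mu\to\infty}\psi^{\rm det}\ge q+(1-q)\int f\md\nu .
\end{equation}
We will show that $\limsup_{\mu\to\infty}\psi^*\le q$. The idea is to fill the negative part of the target with the paths that are ruined at the start.

\emph{Step 3: two auxiliary strategies.} We describe strategies by the drift of $X$. Fix a small $\varepsilon>0$ and a large $R$. Put $t_1=1-\varepsilon$, and let $t_\mu$ solve $x+\mu t=m+a-at$.

Strategy 1 has drift $\mu$ until $\tau\wedge t_\mu$. Afterwards it has drift $\mu$ when $X<-R$, or when $X<\varepsilon$ and ruin has not occurred. Otherwise its drift is $-a$. Strategy 2 has drift $\mu$ until $t_\mu$ and drift $-a$ afterwards, so it is admissible.

Let $F_i$ and $p_i$ be the distribution function and the density of the surplus $X^{(i)}_{t_1}$ under strategy $i$. Write $\bar F_i=1-F_i$ and $G=F_1-F_2$. Note that $X^{(2)}_{t_1}=m_1+W_{t_1}$ with $m_1=m+a\varepsilon$. We claim that, for small $\varepsilon$, a suitable $R$ and all large $\mu$,
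\begin{equation}\label{G}
-a\varepsilon^2p_2\le G\le Cp_2\quad\text{on }\R,
\end{equation}
with $C$ independent of $\mu$.

As $\mu\to\infty$, a drift $\mu$ below a level becomes reflection at that level. In particular, the ruin probability of strategy 1 tends to $q$, and $F_1$ converges uniformly to $qF^{\rm r}+(1-q)F^{\rm s}$. Here $F^{\rm r}$ and $F^{\rm s}$ belong to Brownian motions with drift $-a$ at time $t_1$. The first starts at $0$ and is reflected at $-R$. The second starts at $m+a$ and is reflected at $\varepsilon$.

Considering the last time at which the drift $\mu$ was used gives
\begin{equation}\label{pathwise}
X^{(1)}_{t_1}\le\max\Big(m_1+W_{t_1},\ \varepsilon+\sup_{s\le t_1}(W_{t_1}-W_s)\Big).
\end{equation}
The same bound holds for the process reflected at $\varepsilon$. By time reversal and the reflection principle,
\[
1-F^{\rm s}(y)\le\bar F_2(y)+\bar\Phi\big((y+m_1-2\varepsilon)/\sqrt{t_1}\big),\qquad y\ge\varepsilon .
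\]
As $R\to\infty$, the function $F^{\rm r}$ tends uniformly to $F_0(y)=\Phi((y+at_1)/\sqrt{t_1})$. The iterated limit of $G$ is therefore at least
\[
\begin{cases}
qF_0(y)-F_2(y)&\text{for }y\le\varepsilon,\\
q\big(\bar F_2(y)-\bar F_0(y)\big)-\bar\Phi\big((y+m_1-2\varepsilon)/\sqrt{t_1}\big)&\text{for }y\ge\varepsilon .
\end{cases}
\]
By the log-concavity of $\Phi$, the first expression divided by $F_2$ is decreasing, and the second divided by $\bar F_2$ is increasing. By \eqref{q}, both are positive at $y=\varepsilon$ when $\varepsilon$ is small. So the limit of $G$ is positive everywhere.

Moreover, $G\ge-F_2$, and \eqref{pathwise} gives $G(y)\ge-2\bar\Phi((y-\varepsilon)/\sqrt{t_1})$ for $y\ge\varepsilon$. These bounds are $o(p_2)$ as $y\to-\infty$ and $y\to\infty$, respectively. The lower bound in \eqref{G} thus holds outside a compact interval that depends on neither $R$ nor $\mu$. On that interval $G>0$ once $R$, and then $\mu$, are large.

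For the upper bound, $G\le\bar F_2\le Cp_2$ on any right half-line. For $y<-R$, consider the last visit to $-R$. With $\mu_0=(R+m_1)/t_1$ and $\mu\ge\mu_0$, we get
\[
G(y)\le F_1(y)\le\psi_{\mu_0}(t_1,-R-y).
\]
By \eqref{psi}, this is at most $Cp_2(y)$. This proves \eqref{G}.

\emph{Step 4: reaching the target exactly.} Up to time $t_1$, use strategy 1 with probability $1-\varepsilon$ and strategy 2 with probability $\varepsilon$. Extend $p_1,p_2,G$ to $[t_1,1]$ by the heat flow with constant drift $-a$. This preserves \eqref{G} and the identity $G_y=p_1-p_2$.

Let $\chi$ increase linearly from $\varepsilon$ to $1$ on $[t_1,1]$. The density $p=(1-\chi)p_1+\chi p_2$ satisfies
\[
p_t=\tfrac12p_{yy}-(up)_y,\qquad u=-a+\chi'G/p .
\]
Since $\chi'\le1/\varepsilon$ and $p\ge\varepsilon p_2$, the bounds \eqref{G} give $-2a\le u\le C/\varepsilon^2\le\mu$ for large $\mu$. We use the feedback drift $u$ on $[t_1,1]$. By uniqueness for the Fokker--Planck equation with bounded drift, the surplus has density $p$. At time $1$ its law is $\nu$.

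The ruin probability of this admissible strategy has upper limit, as $\mu\to\infty$, at most
\[
q+\varepsilon+F^{\rm s}(\varepsilon^{1/3})+\psi_{-2a}(\varepsilon,\varepsilon^{1/3}).
\]
Letting $\varepsilon\to0$ gives $\limsup\psi^*\le q$.

By \eqref{detlim}, the supremum of $\psi^{\rm det}/\psi^*$ is at least $1+(1-q)q^{-1}\int f\md\nu$. Let $q$ decrease to the bound in \eqref{q}, and then let $m\to\infty$. Conditioned on $(-\infty,0)$, the law $\nu$ concentrates at zero, so $\int f\md\nu\sim2\bar\Phi(m)$. The lower bound tends to $1+2\Phi(a)$, which tends to $3$ as $a\to\infty$.
\end{proof}

\section{Reinsurance With Continuous Ruin Checks}\label{sec:re}

The insurer now pays no dividends and chooses a progressively measurable retention level $b_t\in[0,1]$. Randomisation is again allowed. In suitable monetary units, the surplus of \cite[Section 4]{CES} is
\[
X_t=x-\kappa t+\int_0^tb_s\md S_s,\qquad S_t=\vartheta t+W_t,
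\]
with $\vartheta>\kappa$. We assume that reinsurance is non-cheap, which means $\kappa>0$. The target is $N(x+MT,\delta^2T)$ with $\delta>0$, and we put $\bar b=(M+\kappa)/\vartheta$.

\subsection{Attainable targets}

\begin{lemma}
The target is attainable if and only if $\bar b^2\le\delta^2\le\bar b$. If in addition $\bar b^2=\delta^2$, the only admissible strategy is $b\equiv\bar b$.
\end{lemma}

\begin{proof}
Let $b$ be admissible and $\zeta\in\R$. Let $\mathbf Q$ have as density the stochastic exponential of $\zeta\int b\md W$. Computing $\mE\exp(\zeta\int_0^Tb\md S)$ in two ways gives
\[
\exp\big((\zeta\vartheta\bar b+\tfrac12\zeta^2\delta^2)T\big)
=\mE_{\mathbf Q}\exp\int_0^T\big(\zeta\vartheta b_t+\tfrac12\zeta^2b_t^2\big)\md t .
\]
For $\zeta=-2\vartheta$ the integrand is nonpositive, so $\delta^2\le\bar b$. For $\zeta=-\vartheta/\bar b$ the identity becomes
\[
\exp\big(\tfrac12\zeta^2(\delta^2-\bar b^2)T\big)=\mE_{\mathbf Q}\exp\Big(\tfrac12\zeta^2\int_0^T(b_t-\bar b)^2\md t\Big).
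\]
Hence $\delta^2\ge\bar b^2$, with equality only for $b\equiv\bar b$. Conversely, under the stated conditions the strategy $b_1\one_{\{t\le T_1\}}$ is admissible, where
\[
b_1=\delta^2/\bar b,\qquad T_1=\bar b^2T/\delta^2 .\qedhere
\]
\end{proof}

\subsection{The minimal ruin probability}

We replace $T_1$ by a bounded stopping time that gives the same distribution. Nonconstant bounded stopping times with a normal stopped value appear in \cite{MRVY}; see also \cite{AHS} on embeddings in bounded time. Ours must also prevent a recovery from low levels.

\begin{lemma}\label{lem:relay}
Fix $T_1,\Delta,d>0$. For all sufficiently large $h$ there is a randomised stopping time $\rho\le T_1+\Delta$ such that $S_\rho$ has the same law as $S_{T_1}$ and
\[
\min_{t\le\rho}S_t\le-h\quad\text{implies}\quad S_\rho\le-h+4d .
\]
\end{lemma}

\begin{proof}
We stop the paths that begin to recover. Their unused continuations are cut into short pieces, and other paths run these pieces after time $T_1$.

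Let $\varsigma$ be the first time at which $S$ reaches $-h+d$ after having reached $-h$. Let $\Gamma$ be the grid $d\mathbb Z$ shifted by an independent uniform variable on $[0,d)$. Let $s_1$ be the first visit to $\Gamma$ after $\varsigma$, or $T_1$ if that is earlier. For $s_j<T_1$, let $s_{j+1}$ be the earliest of three times: the next multiple of $\Delta$, the next visit to a grid point other than the one visited last, and $T_1$. Each piece $[s_j,s_{j+1}]$ thus ends when $S$ leaves an interval of length $2d$ or when a time limit of at most $\Delta$ expires. The interval and the limit are known at time $s_j$.

Define the measures
\[
n(\mathrm dy)=\sum_{j\ge1}\mP[s_j<T_1,\ S_{s_j}\in\mathrm dy],\qquad
k(\mathrm dy)=\mP[\varsigma>T_1,\ S_{T_1}\in\mathrm dy].
\]
We claim that $n\le k$ for large $h$. Let $p$ be the density of $S_{T_1}$, and put $L(y)=h+d+|y+h-d|$. For $h>d$ we have $L(y)\ge|y|+2d$ and $L(y)\ge h$. Hence $L(y)^2-y^2\ge2dh$.

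By reflection and Girsanov's theorem, $S_t$ has density $e^{\vartheta y-\vartheta^2t/2}\varphi_t(L(y))$ on $\{\varsigma\le t\}$. The probability of visiting $y$ between $\varsigma$ and $T_1$ is at most $2e^{\vartheta y}\bar\Phi(L(y)/\sqrt{T_1})$. For $t\le T_1\le h^2$, both quantities are at most
\[
Ce^{-dh/T_1}p(y),
\]
with $C$ independent of $h$.

There are at most $T_1/\Delta$ cuts at multiples of $\Delta$. The cuts on the grid have density $1/d$ times the expected number of cuts at $y$, given $y\in\Gamma$. After one such cut, another requires a displacement of $d$ within time $T_1$. This has probability bounded away from one, so the expected number is at most a constant times the probability of a visit. Altogether, in terms of densities,
\[
n\le Ce^{-dh/T_1}p,\qquad k\ge(1-Ce^{-dh/T_1})p,
\]
and the claim follows.

Now run $S$ until $s_1$. If $\varsigma>T_1$ and $S_{T_1}=y$, run one further piece with probability $n(y)/k(y)$. Draw its interval and its time limit from their conditional law given the starting point $y$, under the finite measure $\sum_j\mP[s_j<T_1,\ \cdot\,]$. In all other cases stop at $s_1$. This defines $\rho\le T_1+\Delta$. By the strong Markov property, for bounded measurable $\phi$,
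\[
\mE\,\phi(S_\rho)=\mE\,\phi(S_{s_1})+\sum_{j\ge1}\mE\big[\phi(S_{s_{j+1}})-\phi(S_{s_j});\ s_j<T_1\big]=\mE\,\phi(S_{T_1}).
\]
If $S$ reaches $-h$ by time $s_1$, then $S_{s_1}\le-h+2d$. During the further piece, $S$ stays in an interval of length $2d$. These two facts give the stated implication.
\end{proof}

\begin{theorem}\label{th:re}
Let $\kappa>0$ and $\bar b^2<\delta^2\le\bar b$. There is an $x_0$, depending on $\vartheta,\kappa,M,\delta,T$, such that for $x\ge x_0$ the minimal ruin probability on $[0,T]$ among all admissible reinsurance strategies equals
\[
\bar\Phi\Big(\frac{x+MT}{\delta\sqrt T}\Big).
\]
It is attained by keeping the retention $\delta^2/\bar b$ until a randomised stopping time and buying full reinsurance afterwards. No deterministic strategy attains it.
\end{theorem}

\begin{proof}
The displayed number is $\mP[X_T\le0]$, so it is a lower bound. Under a deterministic strategy with $\delta>0$, the surplus has a positive probability of becoming negative and then ending above zero. Such a strategy does not attain the bound.

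Since $T_1<T$, we may put
\[
\Delta=\frac{T-T_1}2,\qquad d=\frac{\kappa\Delta}{4b_1},\qquad h=\frac{x-\kappa(T-\Delta)}{b_1}.
\]
For large $x$, Lemma \ref{lem:relay} gives a stopping time $\rho\le T-\Delta$. The strategy $b_1\one_{\{t\le\rho\}}$ is admissible, and $X_t=x-\kappa t+b_1S_{t\wedge\rho}$.

If ruin occurs at a time $t\le\rho$, then $S_t\le-h$, and hence
\[
X_T\le x-\kappa T+b_1(-h+4d)=0 .
\]
If ruin occurs after $\rho$, then $X_T\le0$ because $X$ decreases on $[\rho,T]$. So the ruin event equals $\{X_T\le0\}$.
\end{proof}

\section{Conclusions}\label{sec:end}

A terminal distribution constraint does not make the insurer's problem deterministic. For interior targets, it selects a unique bang-bang feedback whenever the discounted dividends enter the objective. For the ruin probability alone, the same holds outside the degenerate cases of Theorem \ref{th:ruin}. For an interior normal target, and apart from the possible exceptional capital, this feedback has infinitely many bands. An insurer who prefers a fixed schedule may have almost three times the minimal ruin probability, but never more. With non-cheap reinsurance and enough capital, the ruin probability can be reduced to the terminal insolvency probability, unless the normal target forces a constant retention.

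Several questions remain. We do not know whether an exceptional initial capital occurs for an interior normal target with $\xi>\mu$. We have no closed form for the dividend bands, and we do not treat non-normal targets that are attainable but not interior. In the reinsurance model, Theorem \ref{th:re} does not cover initial capitals below $x_0$.

\end{document}
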